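# SIFT: Redundancy-based Gradient Aggregation without a Data Owner, and the Price of Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

DETOX suppresses Byzantine gradients at a rate exponential in the redundancy $r$, but it needs a server that owns the data and distributes it. Its authors asked for a federated version. We study this question when each of $p$ nodes collects its own data, and each of $n$ samples happens to be collected at least $r$ times in expectation. Nobody knows the overlaps, the local distributions may differ, and Byzantine nodes may invent samples.

We show that exponential suppression survives. Our protocol, SIFT, moves no data and has gradient error $e^{-\Omega(r)}+O(p/n)$ against an adversary who sees the whole placement. It takes exponential time to set up. For $n=p^\alpha$ with non-integer $\alpha>1$, a polynomial-time version has error $O(r^{-\lfloor\alpha\rfloor})$. We prove a matching lower bound for low-degree estimators, and the two bounds also match along a subexponential time trade-off. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, every polynomial-time protocol that tolerates a small perturbation of the model has error $\Omega(r^{-\lfloor 2\alpha\rfloor})$.

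## 1 Introduction

In distributed training, a parameter server (PS) combines gradients from many nodes, some of which may be Byzantine. One defense is to replace the average by a robust statistic [3, 4]. Another is to have several nodes compute each gradient and compare their answers [2, 7].

Neither is satisfactory in federated learning. When local data differ, robust statistics have an error floor that further training does not remove [5, 6]. Redundancy can remove this floor, and DETOX [1] shows that a little goes a long way: with $r$ copies of each task, the fraction of corrupted votes is exponentially small in $r$. However, these schemes require the PS to choose who holds which sample. Rajput et al. end their paper by asking how to drop this requirement [1, Section 6].

Federated data can be redundant without anyone arranging it. A web page is crawled by many parties, a message reaches many inboxes, and a new word is typed on many phones. We ask how much this accidental redundancy is worth. The difficulty is that agreement no longer certifies anything, since $r$ Byzantine nodes can all vouch for a sample that does not exist.

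**Our contributions.** We present SIFT, which filters the claimed samples once and then checks each iteration in nearly linear time. Take a constant Byzantine fraction, $n=p^\alpha$ and $r=p^{o(1)}$, and exclude the exponents at which the rounding below jumps. The gradient error is as follows.

| The PS has | Setup time | Error, up to constants |
|---|---|---|
| a list of genuine sample identifiers | linear | $e^{-\Omega(r)}+p/n$ |
| no such list | exponential in $p$ | $e^{-\Omega(r)}+p/n$ |
| no such list | $\exp(\tilde O(p^\beta))$, $0<\beta<1$ | $r^{-\lceil(\alpha-1)/(1-\beta)\rceil}$ |
| no such list | polynomial | $r^{-\lfloor\alpha\rfloor}$ |

The first two rows show that ownership of the data is statistically unnecessary. Our lower bounds say that it matters computationally. The last two rows are optimal for low-degree estimators, unconditionally (Theorem 4). For arbitrary polynomial-time protocols, including interactive and cryptographic ones, we prove the polynomial-time exponent optimal up to a factor of about two. That result assumes a published conjecture and allows an arbitrarily small perturbation of the model (Theorem 6).

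**Related work.** Redundancy schemes [1, 2, 7] use a designed placement. The closest work on undesigned redundancy is by Liu, Gupta and Vaidya [8]. They assume that large sets of nodes have nearly the same minimizers, and their general algorithm enumerates subsets. Overlap between heterogeneous datasets need not imply their condition. With identically distributed nodes, our setting is the untrusted-batches model [9, 10] with Poisson batch sizes. Those papers estimate the distribution, whereas we need its support.

Our tools come from several sources.

- Limited independence governs the difficulty of random constraint satisfaction [11, 12, 13]. The quantity $r^{-t}$ is the order of the largest all-ones probability for $r$ bits that are $2t$-wise independent [14].
- Our relaxation certifies moments, as in robust estimation [15]. Its analysis uses the symmetrization of [16] and the reweighted Kikuchi matrices of [17, 18].
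- Moment matching is standard in lower bounds [19, 20]. The obstacle here is that honest nodes sample independently, so the Byzantine nodes must supply all the cancellation.
- Expelling disagreeing pairs comes from secure computation [22]. It is used for training, along with random-projection checks, in [23].

## 2 Problem Setup

There are $n$ distinct samples. As in [1], each counts once in the objective
$$F(w)=\frac1n\sum_{j=1}^n f_j(w),\qquad w\in\mathbb R^d .$$
We assume $\|\nabla f_j(w)\|\le\sigma$. The *error* of an estimate $\hat G$ is $\|\hat G-G\|$, where $G=\nabla F(w)$.

Node $i\in[p]$ draws a Poisson number of samples from its own distribution. Thus it holds $A_{ij}\sim\mathrm{Poi}(\pi_{ij})$ copies of sample $j$, independently over $i$ and $j$. Call $\lambda_j=\sum_i\pi_{ij}$ the *popularity* of $j$. Each sample has a *tag*, such as a hash, that is the same at all its holders. The PS cannot tell whether a tag is genuine, and it does not know $\pi$ or $A$. Messages have polynomial length.

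**Distributed training with Byzantine nodes.** Let $\epsilon<1/2$ and $q=\lfloor\epsilon p\rfloor$. After seeing all losses and the placement $A$, the adversary picks a set $Q$ of at most $q$ nodes. These nodes may collude, deny samples, claim samples, invent samples and send arbitrary vectors.

An instance is *$(r,\gamma)$-redundant*, for $r\ge1$, if every sample $j$ satisfies
$$\lambda_j\ge r,\qquad \sum_{i\notin S}\pi_{ij}\ge\gamma\lambda_j\quad\text{for all }S\subseteq[p]\text{ with }|S|\le 2q. \tag{1}$$
Identically distributed nodes give $\gamma=1-2\epsilon$. More generally, $\pi_{ij}\le D\lambda_j/p$ gives $\gamma=1-2D\epsilon$. This allows nodes with disjoint supports and very different local gradients.

## 3 SIFT: A Redundancy Framework to Filter Invented Samples

SIFT first finds the coalition of at most $q$ nodes that is the sole source of the most tags, and discards those tags. During training, each remaining tag is charged to one node, and its other claimants check that node through short sketches.

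**Algorithm 1: SIFT, as run by the PS**

1. Receive each node's tags, and let $V$ be their union. Compute $K\subseteq V$ by Algorithm 2. Mark all nodes live.
2. In each of $T$ iterations, broadcast $w$ and proceed as follows.
   - (a) Assign each $v\in K$ that has a live claimant to one such node. Node $i$ returns the sum $s_i$ of its assigned gradients.
   - (b) Announce a fresh $k\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/k)$ entries. Each live node $i$ returns $c_{iv}=\Phi\nabla f_v(w)$ for every $v\in K$ that it claimed.
   - (c) If a node is silent, has some $\|c_{iv}\|>2\sigma$, or has $\Phi s_i\ne\sum_{v\text{ assigned to }i}c_{iv}$, expel it and return to (a).
   - (d) If two live nodes disagree on a tag, expel both and return to (a).
   - (e) Let $\hat G$ be the projection of $\sum_i s_i/\max(1,|K|)$ onto the ball of radius $\sigma$. Take a gradient step with $\hat G$.

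**Algorithm 2: Filtering**

1. Maximize $\sum_{v\in V}y_v$ subject to
$$x_i^2=x_i,\qquad y_v^2=y_v,\qquad \sum_i x_i\le q,\qquad y_v(1-x_i)=0\ \text{ if } i \text{ claimed } v. \tag{2}$$
2. The *exhaustive filter* solves (2) exactly and returns $K=\{v:y_v=0\}$.
3. The *level-$\ell$ filter* instead maximizes $\tilde{\mathbb E}\sum_v y_v$ over pseudo-expectations of degree $2\ell$ satisfying (2). It returns $K=\{v:\tilde{\mathbb E}y_v<1/2\}$.

Such a pseudo-expectation is a linear functional on polynomials of degree at most $2\ell$. It has $\tilde{\mathbb E}1=1$, vanishes on multiples of the equality constraints, and is nonnegative on $g^2$ and $(q-\sum_i x_i)g^2$ whenever the degree permits. The level-$\ell$ filter is a semidefinite program of size $(p+|V|)^{O(\ell)}$. As is customary, we ignore numerical precision.

### 3.1 Filtering out Almost Every Invented Sample

Let $\hat\epsilon=|K\,\triangle\,[n]|/n$, which counts both lost and invented samples. The probabilities in this subsection are over $A$ alone, and the bounds hold for all adversaries simultaneously. Proofs are in the appendix.

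**Theorem 1.** *On an $(r,\gamma)$-redundant instance, with probability at least $1-\delta$, the exhaustive filter has*
$$\hat\epsilon\le 4e^{-\gamma r}+\frac{2p+2\log_2(1/\delta)}{n}.$$

The relaxation gives a polynomial rate, whose exponent grows with the amount of data and time.

**Theorem 2.** *Let $t\ge1$ and $t+1\le\ell\le p/2$ be integers. On an $(r,\gamma)$-redundant instance, with probability at least $1-\delta$, the level-$\ell$ filter has*
$$\hat\epsilon\le \frac{C_t}{\gamma^{2t}}\left(r^{-t}+\sqrt{\frac{p\,(p/\ell)^{t-1}\ln p+\ln(1/\delta)}{n}}\right),$$
*where $C_t$ depends only on $t$.*

The certificate behind Theorem 2 uses the unknown intensities $\pi$, but the program does not. This is why the filter need not learn the heterogeneity.

## 4 The Speed and Robustness of SIFT

**Theorem 3.** *Let $b_\star$ be the bound in Theorem 1 or Theorem 2, according to the filter used. Take $k=\lceil C\ln(2(T+q)(|K|+1)/\delta)\rceil$ for a sufficiently large universal constant $C$. With probability at least $1-2\delta$, Algorithm 1 restarts at most $q$ times in total, and all $T$ estimates have error at most $18\sigma b_\star$.*

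*If the PS knows the genuine tags and sets $K=[n]$, the same holds with the bound of Theorem 1.*

**Speed.** In each attempt, a node uploads one $d$-dimensional vector and $k$ numbers per local sample. The PS spends $O(k(pd+M))$ time, where $M$ is the total number of claims.

**Robustness.** If $F$ is $L$-smooth and the error is at most $\Delta$, the descent lemma with step size $1/L$ gives
$$\frac1T\sum_{s<T}\|\nabla F(w_s)\|^2\le \frac{2L(F(w_0)-\inf F)}{T}+\Delta^2 .$$
With $r\ge\gamma^{-1}\ln n$, $n\ge p^2$ and constant $\delta$, the exhaustive filter gives $\Delta=O(\sigma/\sqrt n)$. This is the order of the sampling error of $n$ clean samples. So, as in DETOX, logarithmic redundancy makes the Byzantine nodes statistically negligible.

**Model error.** An instance is *$\eta$-perturbed* if, after $A$ is drawn, the adversary deletes or inserts at most $\eta n$ genuine samples in total, placing the new ones arbitrarily. For $\eta\le1/2$, Theorems 1–3 hold with $2b_\star+8\eta$ in place of $b_\star$. Indeed, each insertion adds at most one to the quantities $W_0$ and $W$ bounded in the appendix, and deletions add nothing.

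## 5 Fast Aggregation Loses the Exponential Rate

For the lower bounds, let the nodes hand over their entire claimed datasets. The *report* of a tag consists of its gradient and the number of copies claimed by each node. An estimator has *degree $\ell$* if it is a sum of square-integrable terms, each an arbitrary function of the reports of at most $\ell$ tags. This is the samplewise degree of [21], a common proxy for time $\exp(\tilde O(\ell))$.

**Theorem 4.** *Fix an integer $t\ge1$ and $\epsilon\in(0,1/2)$. There are $c,r_0>0$ such that the following holds whenever $\epsilon p$ is an integer, $r\ge r_0$, and*
$$p\le m\le c\,p\,(p/\ell)^t\,r^{-2t-2}.$$
*Every degree-$\ell$ estimator has root-mean-square error at least $c\sigma r^{-t}$ on some $(r,1-2\epsilon)$-redundant instance with $m\le n\le 2m$. The instance has $d=1$ and identically distributed nodes.*

Combining Theorems 2–4 gives the trade-off.

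**Corollary 5.** *Fix $\alpha>1$ and $0\le\beta<1$ with $(\alpha-1)/(1-\beta)$ not an integer, and let $t$ be its ceiling. Fix $\epsilon$ as above, $0<\gamma\le1-2\epsilon$ and $\delta$. Let $n=\Theta(p^\alpha)$ and $r_0\le r\le p^{o(1)}$. Then SIFT at level $\max(t+1,\lceil p^\beta\rceil)$ has error $O(\sigma r^{-t})$. For some $\beta'>\beta$, every estimator of degree $p^{\beta'}$ has worst-case root-mean-square error $\Omega(\sigma r^{-t})$.*

For example, take $n=p^{2.5}$ and $r=\gamma^{-1}\ln n$. Exhaustive filtering has error $O(\sigma p^{-3/2})$. Polynomial-time filtering has error $O(\sigma/\ln^2p)$, and low-degree estimators cannot improve on it.

The attack for $t=1$ is easy to describe. Inventing a fraction $\phi$ of the samples adds about $\phi$ to the variance of the share of a sample's copies held by $Q$. For genuine samples this variance is about $1/r$. The Byzantine nodes cancel the excess by making their share of genuine samples steadier than chance would make it. This works up to $\phi\approx1/r$. The proof cancels $2t+1$ moments in this way.

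To treat all efficient protocols, we use the following conjecture. A *clause* is an ordered tuple of $h$ literals on distinct variables, out of $N$ Boolean variables. Given a density $\psi$ on $\{\pm1\}^h$ and an assignment, a *planted* clause is drawn with probability proportional to $\psi$ of its truth values.

**Conjecture** (Feldman, Perkins and Vempala [11, Conjecture 1.5]). *Let $\psi$ be fixed and strictly positive, with all nonconstant Fourier terms of degree at least $D$. A polynomial-time algorithm that distinguishes uniform clauses from planted clauses with probability $2/3$, for every assignment, needs $\tilde\Omega(N^{D/2})$ clauses.*

Strict positivity is equivalent to their requirement that a constant fraction of the clauses be uniform noise.

**Theorem 6.** *Assume the conjecture. Fix $\epsilon\in(0,1/2)$ and $\alpha>1$. There are $c,r_0>0$ such that for all constants $r\ge r_0$ and $\eta>0$, no polynomial-time protocol has error at most $c\sigma r^{-\lfloor2\alpha\rfloor}$ with probability $3/4$ on all $\eta$-perturbed $(r,1-2\epsilon)$-redundant instances with $n=\Theta(p^\alpha)$.*

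With $\eta=e^{-r}$, exhaustive SIFT has error $\sigma(e^{-\Omega(r)}+o(1))$ on the same class. The Byzantine nodes in Theorem 6 only alter their datasets and then follow the protocol, so proofs of correct computation do not help.

Both lower-bound proofs also apply to estimating $n$, which $|K|$ estimates to relative error $\hat\epsilon$. Counting distinct elements from untrusted batches therefore has the same gap.

## 6 Conclusion

Accidental overlap between datasets gives the exponential filtering of DETOX with no data owner and no data movement. What the owner supplied was a way to recognize genuine samples. Without it, the efficient rate is polynomial in the redundancy. We determined its exponent for low-degree estimators, and up to a factor of about two for general protocols under the conjecture of [11].

The results are theoretical and require real overlap in the data. SIFT keeps samples at their nodes, but its tags and sketches carry information, and we claim no differential privacy. Adding such a guarantee and closing the factor of two remain open.

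## A Proofs

Let $R\subseteq V$ be the set of samples with an honest holder, and let $B=V\setminus R$. Tags in $B$ are claimed only by nodes in $Q$. Hence $(x,y)=(\mathbf 1_Q,\mathbf 1_B)$ is feasible for (2), with value $|B|$. Also,
$$n\hat\epsilon\le |[n]\setminus R|+|R\setminus K|+|B\cap K|. \tag{3}$$

### A.1 Proof of Theorem 1

Let $X_S$ count the samples with no holder outside $S$, and put $W_0=\max_{|S|\le2q}X_S$. For $|S|\le2q$, condition (1) makes $X_S$ a sum of independent indicators with means at most $e^{-\gamma r}$. So $\mathbb E\,2^{X_S}\le\exp(ne^{-\gamma r})$. Markov's inequality and a union bound over at most $2^p$ sets give, with probability $1-\delta$,
$$W_0\le 2ne^{-\gamma r}+p+\log_2(1/\delta).$$

Let $S$ be the coalition chosen by the filter. Samples in $[n]\setminus R$ or $R\setminus K$ have no holder outside $S\cup Q$. Thus the first two terms of (3) sum to at most $W_0$. The filter discards at least $|B|$ tags, so $|B\cap K|\le|R\setminus K|$. Therefore $n\hat\epsilon\le2W_0$. ∎

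### A.2 Proof of Theorem 2

Let $\mathcal P$ be the set of degree-$2\ell$ pseudo-expectations in $z_1,\dots,z_p$, subject only to $z_i^2=z_i$. Put $s_i=2z_i-1$ and $s_H=\prod_{i\in H}s_i$. Cauchy–Schwarz gives $|\tilde{\mathbb E}s_H|\le1$ for $|H|\le2\ell$. Each monomial in $z$ is an average of monomials in $s$, so it obeys the same bound.

The next lemma is a weighted form of the even-arity argument of [18].

**Lemma 7.** *Let $t\le\ell\le p/2$. Let $h_1,\dots,h_n$ be independent random polynomials in $s$ of degree at most $2t$, and let $L_j$ be the sum of the absolute coefficients of $h_j$. Then*
$$\mathbb E\sup_{\tilde{\mathbb E}\in\mathcal P}\tilde{\mathbb E}\sum_j(h_j-\mathbb Eh_j)\le C_t\Big(p\,(p/\ell)^{t-1}\ln p\,\sum_j\mathbb EL_j^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup\tilde{\mathbb E}\sum_j\rho_jh_j$, with independent uniform signs $\rho_j$. Condition on the $h_j$. Each is $L_j$ times the expectation of a random signed monomial. By Jensen's inequality, it suffices to bound
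$$\mathbb E_\rho\sup\tilde{\mathbb E}\sum_j\rho_jL_js_{H_j}$$
uniformly over sets $H_j$ of size at most $2t$. Add $2t$ variables fixed to $1$, so that we may take $|H_j|=2t$. There are now $p'=p+2t\le2p$ variables.

Index matrices by the $\mathcal N=\binom{p'}{\ell}$ sets of size $\ell$. Let $X_j(I,I')=1$ if $I\triangle I'=H_j$, and $0$ otherwise. This is the adjacency matrix of a matching, so $D_j=X_j^2$ is diagonal. Its trace is $\kappa\mathcal N$, where, in falling factorials,
$$\kappa=\binom{2t}{t}\frac{(\ell)_t\,(p'-\ell)_t}{(p')_{2t}}\ge\Big(\frac{\ell}{4tp}\Big)^t .$$

Put $\bar d=\kappa\sum_jL_j^2$, which we may assume is positive. Define
$$\Gamma=\bar d\,\mathrm{Id}+\sum_jL_j^2D_j,\qquad Y_j=L_j\Gamma^{-1/2}X_j\Gamma^{-1/2}.$$
Since $X_j\Gamma^{-1}X_j\preceq D_j/\bar d$, we have $\sum_jY_j^2\preceq \mathrm{Id}/\bar d$. The matrix Rademacher inequality [24, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_j\rho_jY_j\Big\|\le\Big(2\ln(2\mathcal N)\,\Big\|\sum_jY_j^2\Big\|\Big)^{1/2}\le\sqrt{2\ln(2\mathcal N)/\bar d}.$$

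The matrix $\Sigma=(\tilde{\mathbb E}s_Is_{I'})$ is positive semidefinite with unit diagonal. It satisfies $\langle\Sigma,X_j\rangle=\kappa\mathcal N\,\tilde{\mathbb E}s_{H_j}$ and $\langle\Sigma,\Gamma\rangle=2\bar d\mathcal N$. Hence, for every $\tilde{\mathbb E}\in\mathcal P$,
$$\tilde{\mathbb E}\sum_j\rho_jL_js_{H_j}\le\frac{2\bar d}{\kappa}\Big\|\sum_j\rho_jY_j\Big\|.$$
The expectation of the right side is at most $(8\kappa^{-1}\ln(2\mathcal N)\sum_jL_j^2)^{1/2}$. Use $\ln(2\mathcal N)\le3\ell\ln p$ and average over the $h_j$. ∎

We apply the lemma to
$$h_j(z)=\Big(\frac1{\gamma\lambda_j}\sum_i(A_{ij}-\pi_{ij})z_i\Big)^{2t},\qquad W=\sup_{\tilde{\mathbb E}\in\mathcal P}\sum_j\min(1,\tilde{\mathbb E}h_j).$$

**Bounding $W$.** The moment–cumulant formula for Poisson variables gives
$$\mathbb Eh_j=(\gamma\lambda_j)^{-2t}\sum_{\Pi}\prod_{P\in\Pi}\sum_i\pi_{ij}z_i^{|P|},$$
where $\Pi$ ranges over partitions of $[2t]$ with no singletons. Such a partition has at most $t$ blocks, and $\lambda_j\ge r\ge1$. So $\tilde{\mathbb E}\,\mathbb Eh_j\le C_t\gamma^{-2t}r^{-t}$.

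Next, $L_j\le\gamma^{-2t}(1+\sum_iA_{ij}/\lambda_j)^{2t}$, so $\mathbb EL_j^2\le C_t\gamma^{-4t}$. Changing one column of $A$ changes $W$ by at most $1$. Lemma 7 and the bounded differences inequality now give, with probability $1-\delta$,
$$W\le C_t\gamma^{-2t}\Big(nr^{-t}+\sqrt{np\,(p/\ell)^{t-1}\ln p}\Big)+\sqrt{n\ln(1/\delta)}. \tag{4}$$

**Bounding the filter's mistakes.** Let $\tilde{\mathbb E}$ be the filter's solution. Set $z_i=1-x_i$ for $i\notin Q$ and $z_i=0$ for $i\in Q$. This induces an element of $\mathcal P$. Fix $j\in[n]$. Write $y=y_j$ if $j\in R$, and $y=1$ otherwise, and put
$$u=\frac1{\gamma\lambda_j}\sum_i\pi_{ij}z_i .$$
Each product $yA_{ij}z_i$ is zero or a multiple of a constraint in (2). Therefore $\tilde{\mathbb E}[yh_j]=\tilde{\mathbb E}[yu^{2t}]$.

The polytope $\{x\in[0,1]^p:\sum_ix_i\le q\}$ has integral vertices, and (1) gives $u\ge1$ at each of them. By Farkas' lemma, $u-1$ is a nonnegative combination of $1$, the $x_i$, the $1-x_i$, and $q-\sum_ix_i$. It follows that $\tilde{\mathbb E}[y^2(u-1)]\ge0$.

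The univariate polynomial $u^{2t}-1-2t(u-1)$ is nonnegative, hence a sum of squares. Multiplying it by $y^2$ and using $y^2=y$ gives $\tilde{\mathbb E}[yu^{2t}]\ge\tilde{\mathbb E}y$. Finally, $\tilde{\mathbb E}[(1-y)h_j]=\tilde{\mathbb E}[(1-y)^2h_j]\ge0$. All these steps have degree at most $2t+2\le2\ell$. Together they give
$$\tilde{\mathbb E}y\le\min(1,\tilde{\mathbb E}h_j).$$

Let $Y=\sum_{j\in R}\tilde{\mathbb E}y_j$. Summing over $j$ gives $|[n]\setminus R|+Y\le W$. The optimum is at least $|B|$, so $\sum_{v\in B}(1-\tilde{\mathbb E}y_v)\le Y$. Rounding at $1/2$ gives $|R\setminus K|\le2Y$ and $|B\cap K|\le2Y$. By (3), $n\hat\epsilon\le4W$, and (4) completes the proof. ∎

### A.3 Proof of Theorem 3

Taking $z=\mathbf 1_{[p]\setminus S}$ shows that $W_0\le W$. So on the event of either theorem,
$$E:=n\hat\epsilon+W_0\le\tfrac32nb_\star .$$
This also holds for $K=[n]$ on the event of Theorem 1.

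In a given attempt, let $J$ be the set of samples in $K$ with a live honest holder, and put
$$e=\sum_is_i-\sum_{j\in J}\nabla f_j(w).$$
The vector $e$ and the gradients of the samples in $K\cap[n]$ are fixed before $\Phi$ is drawn. A Gaussian sketch preserves a fixed vector's norm within a factor of $2$, except with probability $2e^{-\Omega(k)}$. With probability $1-\delta$, all these norms are so preserved in each of the first $T+q$ attempts. Assume this event.

Honest nodes pass (c) and agree with each other. Each restart therefore expels at least one Byzantine node and at most one honest node. There are at most $q$ restarts, and at most $2q$ nodes are Byzantine or expelled. Consequently $|[n]\setminus J|\le E$ and $|K\setminus J|\le E$.

In an accepted attempt, the sketch of each tag in $J$ agrees with an honest holder, so it is correct. Thus $\Phi e$ is a sum of at most $E$ sketches, each of norm at most $2\sigma$. This gives $\|e\|\le4\sigma E$, and
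$$\Big\|\sum_is_i-|K|\,G\Big\|\le\|e\|+\sigma\,|[n]\setminus J|+\sigma\,\big|n-|K|\big|\le6\sigma E.$$
If $E\le n/2$, then $|K|\ge n/2$ and the error is at most $12\sigma E/n$. Otherwise the projection bounds the error by $2\sigma\le12\sigma E/n$. ∎

### A.4 Proof of Theorem 4

Constants in this subsection depend only on $t$ and $\epsilon$. Put $\lambda=2r$, $\tau=\lambda^{-1/2}$ and $a=(1-\epsilon)/\epsilon$. Choose $r_0$ so that $a(t+1)\tau\le1/5$.

A *column* $A\in\mathbb N^p$ lists the copies of one tag claimed by each node. Let $U_\mu$ be the law of $p$ independent $\mathrm{Poi}(\mu/p)$ variables. Let $P_0$ be the uniform mixture of the $U_\mu$ over the $J=2t+4$ popularities
$$\Lambda=\{\lambda(1-u\tau):u=-(t+1),\dots,t+1\}\cup\{2\lambda\}\subset[r,4r].$$
For a set $Q$ of size $\epsilon p$, let $\xi_i=a$ on $Q$ and $\xi_i=-1$ elsewhere. Then $\sum_i\xi_i=0$.

**Lemma 8.** *There are $\phi=c_0\lambda^{-t}$, numbers $|M_l|\le1$ and numbers $\omega(k)\ge1/J$, all independent of $p$ and $Q$, and laws $P_Q\ge P_0/2$ with the following properties.*

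*(i) Outside $Q$, the law $P_Q$ is a mixture of the zero vector, with weight $\phi$, and restrictions of laws $U_\mu$ with $\mu\in[r,4r]$.*

*(ii) Under both $P_0$ and $P_Q$, the total count equals $k$ with probability $\omega(k)e^{-\lambda}\lambda^k/k!$. Given $k$, list the holders of the copies in random order. The list is uniform on $[p]^k$ under $P_0$. Under $P_Q$, its density relative to the uniform law is*
$$\psi_k(i_1,\dots,i_k)=1+\frac1{\omega(k)}\sum_{I\subseteq[k],\ |I|\ge2t+2}M_{|I|}\prod_{v\in I}\xi_{i_v}. \tag{5}$$

*Proof.* For $x\in[-1/a,1]$, let $R_x$ be the law of independent Poisson variables with means $\lambda(1+x\xi_i)/p$. Its total mean is $\lambda$, so
$$R_x(A)=U_\lambda(A)\,L_x(A),\qquad L_x(A)=\prod_i(1+x\xi_i)^{A_i}.$$
We take $P_Q=P_0+\int R_x\,d\nu(x)$ for the signed measure
$$\nu=\phi\,\delta_1+\phi\,a^{2t+1}\delta_{-1/a}+\sum_{|u|\le t+1}c_u\delta_{u\tau},\qquad M_l=\int x^l\,d\nu .$$

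*Matching moments.* For a small constant $\theta>0$, set
$$c_u=\theta(-1)^{t+1-u}\binom{2t+2}{t+1+u}+c_u'.$$
The first term is a finite difference of order $2t+2$, so it annihilates polynomials of lower degree. Thus $M_0=\dots=M_{2t+1}=0$ provided that
$$\sum_uc'_uu^l=-\phi\,\lambda^{l/2}\big(1+(-1)^la^{2t+1-l}\big),\qquad l=0,\dots,2t+1 .$$
The right side vanishes for $l=2t+1$. For smaller $l$, its absolute value is at most $2a^{2t+1}c_0$. This Vandermonde system has full row rank and a matrix depending only on $t$. So for $c_0$ small relative to $\theta$, it has a solution with $|c'_u|\le\theta/2$. Then
$$|c_u|\le4^{t+1}\theta,\qquad c_{\pm(t+1)}\ge\theta/2 .$$
Take $\theta$, and then $c_0$, small enough that $\sum_u|c_u|\le1/(2J)$ and $\nu$ has total variation at most $1$. This gives $|M_l|\le1$.

*Positivity.* The first two atoms of $\nu$ are positive. It therefore suffices to prove $\sum_uc_uR_{u\tau}(A)\ge-P_0(A)/2$. Let $k=\sum_iA_i$.

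If $k\ge2\lambda$, then
$$L_{u\tau}(A)\le(6/5)^k\le(2/\sqrt e)^k\le 2^ke^{-\lambda}=U_{2\lambda}(A)/U_\lambda(A).$$
The sum is therefore at least $-U_{2\lambda}(A)/(2J)\ge-P_0(A)/2$.

If $k<2\lambda$, put $\zeta=\tau\sum_iA_i\xi_i$ and $\kappa_0=e^{-2a^2(t+1)^2}$. For $|v|\le1/5$ we have $v-v^2\le\ln(1+v)\le v$, which gives $\kappa_0e^{u\zeta}\le L_{u\tau}(A)\le e^{u\zeta}$. Both extreme coefficients are positive, so
$$\sum_uc_uL_{u\tau}(A)\ge\theta\Big(\frac{\kappa_0}2e^{(t+1)|\zeta|}-(2t+1)4^{t+1}e^{t|\zeta|}\Big)\ge-\theta C_1 .$$
Here $C_1$ depends only on $t$ and $\epsilon$. Taking also $\theta\le1/(2JC_1)$ gives $\sum_uc_uR_{u\tau}(A)\ge-U_\lambda(A)/(2J)\ge-P_0(A)/2$. Since $M_0=0$, the measure $P_Q$ is a probability law.

*Property (i).* Outside $Q$, the law $R_x$ agrees with $U_{\lambda(1-x)}$. So $P_Q$ agrees there with
$$\phi\,U_0+\phi\,a^{2t+1}U_{\lambda/(1-\epsilon)}+\sum_u\Big(\frac1J+c_u\Big)U_{\lambda(1-u\tau)}+\frac1JU_{2\lambda}.$$
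All the weights are nonnegative, and $U_0$ is the point mass at zero.

*Property (ii).* The ratio $\omega(k)=P_0(A)/U_\lambda(A)$ depends only on $k$ and is at least $1/J$. Under $R_x$, the total count is $\mathrm{Poi}(\lambda)$ and the list has density $\prod_v(1+x\xi_{i_v})$. Expanding this product and integrating against $\nu$ gives (5). ∎

**The two worlds.** Use tags $1,\dots,2m$, with $f_j(w)=\sigma w$ for $j\le m$ and $f_j=0$ for $j>m$. In both worlds, the tags above $m$ are genuine, have popularity $\lambda$, and are reported truthfully. All nodes have the same intensities, so (1) holds with $\gamma=1-2\epsilon$.

- In the *null world*, each tag $j\le m$ is genuine, with popularity drawn uniformly from $\Lambda$. Nobody lies. These $m$ columns are independent with law $P_0$, and $G=\sigma/2$.
- In the *planted world* for $Q$, each tag $j\le m$ independently draws a component of the mixture in (i). The zero component makes the tag invented. Any other component makes it genuine, with that popularity. The Byzantine nodes see the honest counts and draw their own claims from $P_Q$ conditioned on those counts. These $m$ columns are independent with law $P_Q$.

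In the planted world, the number $Z$ of invented tags is $\mathrm{Bin}(m,\phi)$, and
$$G=\sigma\frac{m-Z}{2m-Z}\le\frac\sigma2-\frac{\sigma Z}{4m}. \tag{6}$$

**Indistinguishability.** Choose $Q$ uniformly, and put $g_Q=P_Q/P_0-1$. The likelihood ratio of the two worlds is $\mathbb E_Q\prod_{j\le m}(1+g_Q(A_j))$, where $A_j$ is the column of tag $j$. Expand this product over subsets of columns. Since $g_Q$ has mean zero under $P_0$, the terms are orthogonal. Those involving more than $\ell$ columns are orthogonal to every degree-$\ell$ estimator $\hat G$. Cauchy–Schwarz gives
$$(\mathbb E_{\rm planted}\hat G-\mathbb E_{\rm null}\hat G)^2\le\mathrm{Var}_{\rm null}(\hat G)\sum_{D=1}^{\ell}\binom mD\,\mathbb E_{Q,Q'}\chi^D, \tag{7}$$
where $Q'$ is an independent copy of $Q$ and $\chi=\mathbb E_{P_0}[g_Qg_{Q'}]$.

Let
$$\rho=\frac1p\sum_i\xi_i\xi_i'=\frac{|Q\cap Q'|-\epsilon^2p}{\epsilon^2p}.$$
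By (5) and the factorial moments of the Poisson law,
$$|\chi|=\Big|\mathbb E_{k\sim\mathrm{Poi}(\lambda)}\frac1{\omega(k)}\sum_{l\ge2t+2}\binom klM_l^2\rho^l\Big|\le J\sum_{l\ge2t+2}\frac{(\lambda|\rho|)^l}{l!}\le J(\lambda|\rho|)^{2t+2}e^{\lambda|\rho|}.$$

Hoeffding's bound for sampling without replacement [25] gives $\mathbb Ee^{s\rho}\le e^{s^2/(8\epsilon^3p)}$ for all real $s$. So if $D\lambda^2\le p$, then
$$\mathbb Ee^{2D\lambda|\rho|}\le C^D,\qquad \mathbb E(\lambda|\rho|)^{(4t+4)D}\le(C\lambda^2D/p)^{(2t+2)D}.$$
Cauchy–Schwarz and $\binom mD\le(em/D)^D$ now yield
$$\binom mD\mathbb E|\chi|^D\le\Big(\frac{C'm\lambda^{2t+2}D^t}{p^{t+1}}\Big)^D .$$
For small $c$, the hypothesis on $m$ implies $\ell\lambda^2\le p$ and makes this at most $2^{-D}$ for all $D\le\ell$. The sum in (7) is then at most $1$.

Suppose the root-mean-square error is at most $\Delta$ on every instance, and hence in both worlds. Then $\mathrm{Var}_{\rm null}(\hat G)\le\Delta^2$ and $\mathbb E_{\rm null}\hat G\ge\sigma/2-\Delta$. By (6), $\mathbb E_{\rm planted}\hat G\le\sigma/2-\sigma\phi/4+\Delta$. Inequality (7) forces $\Delta\ge\sigma\phi/12$. ∎

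### A.5 Proof of Corollary 5

The choice of $t$ gives
$$1+(1-\beta)(t-1)<\alpha<1+(1-\beta)t.$$
The left inequality makes the square root in Theorem 2 at most $p^{-\Omega(1)}=o(r^{-t})$. Theorem 3 then gives the upper bound. The right inequality remains strict for some $\beta'>\beta$. So Theorem 4 applies with $\ell=\lfloor p^{\beta'}\rfloor$ and $m=\lceil p^\alpha\rceil$ for large $p$. ∎

### A.6 Proof of Theorem 6

Put $t=\lfloor2\alpha\rfloor$. Choose $g\ge2$ with $2^{-g}\le\epsilon$, and let $b=2^g-1$. Apply Lemma 8 with Byzantine fraction $2^{-g}$. The two worlds are still $(r,1-2\epsilon)$-redundant, because their nodes are identically distributed.

A protocol that tolerates $\eta$ also tolerates smaller perturbations, so assume $\eta\le\phi/64$. Suppose its error is at most $\sigma\phi/16$ with probability $3/4$. We use it to distinguish planted clauses from uniform ones.

**Nodes from literals.** Given $N$ variables, let the nodes be the $p=(2N)^b$ ordered $b$-tuples of literals. An assignment defines $Q$ as the set of tuples whose truth values form a word of the binary Hamming code of length $b$. Thus $|Q|=2^{-g}p$.

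As a function of the truth values, $\xi=2^g\mathbf 1_Q-1$ is the sum of the characters indexed by the nonzero dual codewords. Each of these has weight $2^{g-1}$. By (5), $\psi_k$ is therefore a density on $\{\pm1\}^{bk}$ that does not depend on $N$. It is at least $1/2$, and its nonconstant Fourier terms have degree at least
$$(2t+2)2^{g-1}>(t+1)b>2\alpha b .$$

Choose a constant $k_0$ such that the total count exceeds $k_0$ with probability at most $\eta/4$ under $P_0$. Let $\psi$ be the product of $\psi_1,\dots,\psi_{k_0}$ on disjoint blocks of coordinates. It is fixed and strictly positive, and it satisfies the same degree bound.

**Columns from clauses.** Take $m=\lceil p^\alpha\rceil=O(N^{\alpha b})$ clauses. For each clause, draw $k$ from the law of the total count in Lemma 8(ii). If $1\le k\le k_0$, read block $k$ of the clause as a list of $k$ nodes and form its column. Otherwise use the zero column.

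Drawing a clause's variables with replacement changes its law by $O(1/N)$ in total variation. Hence each column is within $\eta/4+O(1/N)$ of $P_0$ for uniform clauses, and of $P_Q$ for planted clauses. Generate the other $m$ columns directly from $U_\lambda$.

Couple the columns independently with those of the corresponding world. With probability $1-o(1)$, at most $\eta m/3$ of them differ. Each difference is accounted for by at most one deletion and one insertion of a genuine sample. So we have an $\eta$-perturbed instance, whose gradient differs from that of the unperturbed world by at most $\eta\sigma$.

**The test.** Simulate the PS and all nodes, with each node following the protocol on its claimed dataset. This takes polynomial time and needs no knowledge of $Q$. Answer "planted" if $\hat G<\sigma(1/2-\phi/8)$.

With probability $1-o(1)$, uniform clauses give $G\ge\sigma(1/2-\phi/64)$. By (6), with probability $1-o(1)$, planted clauses give $G\le\sigma(1/2-\phi/4+\phi/64+o(1))$. The test is therefore correct with probability $3/4-o(1)$, for every assignment. It uses $O(N^{\alpha b})$ clauses, while the conjecture requires $\tilde\Omega(N^{D/2})$ for a constant $D>2\alpha b$. This is a contradiction. ∎
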